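Claude

*Autonomous unpublished manuscript*

UDC 517.95 : 517.988

# The exact pull-in threshold for strip and circular nanomembranes under a repulsive Casimir force and uniform pressure

**Relevance.** Repulsive Casimir forces have been proposed as a way to eliminate the pull-in instability of electrostatic nanodevices. For the membrane model, the conditions under which this happens were known only in part on an interval, and mainly from computations in a disc.

**Goal.** To determine the exact region of non-uniqueness, and the number of stable states, for the Dirichlet problem $-\Delta u=\lambda(1-u)^{-2}-\mu(1-u)^{-q}+P$ in the unit ball of dimension $N=1$ or $2$. Here $\lambda,\mu>0$, $P\ge0$ and $q>2$ are constants.

**Research methods.** The first zero of the solution of the linearized radial equation is studied as a function of the central gap, by means of two monotonicity formulas and a barrier argument. No numerical computation is used in the proofs.

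**The results.** For $P\ge2N$ the solution is unique. For $P<2N$ pull-in occurs if and only if $\mu$ is below a critical value $\mu_c(P)$. The solution is then non-unique on exactly one interval of values of $\lambda$, where exactly two solutions are stable. For $P=0$ and $\mu=\lambda\varepsilon^{q-2}$, the bifurcation curve on the interval is exactly S-shaped below a single critical $\varepsilon$ and monotone otherwise. In the disc there is an infinite sequence of critical values of $\varepsilon$, whose successive ratios tend to $e^{-\pi/\sqrt2}$.

**Conclusions.** For these membranes we obtain necessary and sufficient conditions for the absence of pull-in and for the convergence of two-sided approximations to a common limit.

***Keywords:*** *nanoelectromechanical system, repulsive Casimir force, pull-in instability, external pressure, cusp, exact multiplicity, two-sided approximations.*

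## 1. Introduction

The working range of an electrostatic membrane is limited by pull-in: at a critical voltage the equilibrium disappears and the membrane snaps towards the rigid plate [1]. At the nanoscale the Casimir force must also be taken into account.

Konchakovska and Sidorov [2] constructed two-sided approximations for a nanoelectromechanical system (NEMS) with an attractive Casimir force and external pressure. They proposed the repulsive force as the next object of study, since it might eliminate pull-in. We determine exactly when it does so for a strip and a disc with constant coefficients (Theorem 3.1). We then describe the bifurcation curves without pressure (Theorem 4.1).

## 2. NEMS and the impact of a repulsive Casimir force

An attractive Casimir force leaves the nonlinearity increasing and convex. With a repulsive force it is neither monotone nor convex, and a collapsed state can coexist with the working one.

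For $P=0$ and $\mu=\lambda\varepsilon^{q-2}$ our equation is the regularized model of Lindsay, Lega and Glasner [3]. The value $q=4$ corresponds to the Casimir force and $q=3$ to the van der Waals force. Their computations on an interval indicated a single critical $\varepsilon$ separating S-shaped bifurcation curves from monotone ones.

For $N=1$ and $q=4$, Iuorio, Popović and Szmolyan [4] proved the S-shape for small $\varepsilon$. Lao, Pan and Xing [5] proved it for $\varepsilon\le\hat\varepsilon\approx0.25458$, and proved monotonicity for $\varepsilon\ge\check\varepsilon\approx0.29212$. The transition lies between these values. For the disc, Naudet and Lindsay [6] computed two critical values of $\varepsilon$ and observed that the multiplicity grows as $\varepsilon\to0$.

We use the standard integral that gives the direction of a turn of the solution curve. It underlies the exact multiplicity results of Korman, Li and Ouyang [7] and of Du and Lou [8]. The main difficulty here is that this integral does vanish, and we must prove that it vanishes only once.

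## 3. The research method

Let $\Omega$ be the unit ball in $\mathbf R^N$, where $N\in\{1,2\}$, and put $n=N-1$. For constants $\lambda,\mu>0$, $P\ge0$, $q>2$ we consider classical solutions $u<1$ of
$$-\Delta u=\frac{\lambda}{(1-u)^2}-\frac{\mu}{(1-u)^q}+P\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{3.1}$$
The gap $w=1-u$ satisfies $\Delta w=h(w)$, where
$$h(w)=\lambda w^{-2}-\mu w^{-q}+P .$$
Put $\varepsilon=(\mu/\lambda)^{1/(q-2)}$. Each of the functions $h$, $-h'$, $h''$ changes sign once, from minus to plus. Their zeros $w_*$, $w_0$, $w_1$ satisfy
$$w_*\le\varepsilon<w_0<w_1,\qquad w_0^{q-2}=\frac{q\mu}{2\lambda}.$$

**Definition.** A solution is *stable* if the first Dirichlet eigenvalue of $-\Delta+h'(w)$ is non-negative. *Pull-in occurs* for given $\mu,P$ if the minimal solution is a discontinuous function of $\lambda$.

By the maximum principle, $w$ lies between $w_*$ and $1$. Constants $u\le\min(0,1-w_*)$ are lower solutions, and constants in $[\max(0,1-w_*),1)$ are upper solutions. Hence a minimal solution $u_{\min}$ and a maximal solution $u_{\max}$ exist [9].

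Both are stable. If $u_{\min}$ were not, subtracting a small multiple of the first eigenfunction would give an upper solution, and hence a smaller solution. The argument for $u_{\max}$ is symmetric. Thus *the solution is unique if and only if the stable solution is unique*.

If $w_0\ge1$, uniqueness holds because $h$ increases on $(0,w_0]$. If $w_*<1$, then $w_*<w<1$ in $\Omega$, and every solution is radial by [10].

For $a>w_*$, let $w(r;a)$ solve
$$w_{rr}+\frac nr w_r=h(w),\qquad w(0)=a,\quad w_r(0)=0. \tag{3.2}$$
This function increases to infinity. Put $L=\partial_r^2+\frac nr\partial_r-h'(w)$, $z=w_a$ and $y=w_{aa}$. Then
$$Lz=0,\qquad Ly=h''z^2,\qquad Lw_{aaa}=h'''z^3+3h''zy,$$
$$Lw=h-wh',\qquad L(rw_r)=2h,\qquad L(rz_r)=2h'z+rw_rh''z. \tag{3.3}$$

Let $R(a)\in(0,\infty]$ be the first zero of $z$. It is continuous in $a$, and smooth where finite. If $R<\infty$, put $Z=-R^nz_r(R)>0$. For smooth radial $f$, Green's formula gives
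$$Zf(R)=\int_0^R z\,Lf\;r^ndr. \tag{3.4}$$
Define
$$J(r)=\int_0^r h''z^3\rho^nd\rho=r^n(zy_r-yz_r).$$
By (3.4), $R'=R^nJ(R)/Z^2$. If $J(R)=0$, then $y(R)=0$ and $R''=R^nC/Z^2$, where
$$C=\int_0^R(h'''z^4+3h''z^2y)\,r^ndr=\int_0^Rh'''z^4r^ndr-3\int_0^R\frac{J^2}{r^nz^2}\,dr. \tag{3.5}$$
The second form follows by parts from $(y/z)_r=J/(r^nz^2)$.

**Lemma 1.**

a) If $a\le w_0$ and $R<\infty$, then $J(R)<0$.

b) If $a\ge w_0$, then $R<\infty$. If $a\ge w_1$, then $J(R)>0$.

c) If $R<\infty$ and $J(R)=0$, then $C>0$.

d) The function $R$ has exactly one critical point $a_c$, and $R''(a_c)>0$. It is strictly increasing on $[a_c,\infty)$. It is non-increasing on $(w_*,a_c]$, and strictly decreasing there where finite.

**Proof.** a) *Let $N=2$.* A dot denotes $r\partial_r$. On $(0,R)$ put
$$\theta=\frac{rh}{w_r},\quad \omega=r^2h',\quad \sigma=\frac{\dot z}{z},\quad j=2-\theta+\sigma,\quad M=\frac{z^3}{rw_r}.$$
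Then $\dot\theta=\theta(2-\theta)+\omega$ and $\dot\sigma=\omega-\sigma^2$. Therefore
$$\dot j=2\sigma(1-j)-j(2-j),\qquad \dot M=M(2\sigma+j-2),\qquad \dot J=M(\dot\omega-2\omega). \tag{3.6}$$
Since $j(0)=0$, and $\dot j=-1$ whenever $j=1$, we have $j<1$. Consider
$$K=M(\omega-\sigma^2-\sigma j-j^2)-J .$$
On differentiation the terms containing $\omega$ cancel, and we obtain
$$\dot K=3Mj^2(2-j)\ge0 .$$
As $r\to0$ we have $\sigma,j=O(r^2)$, so $K\to2h'(a)/h(a)\ge0$. As $r\to R$ we have $K\to-J(R)$ and $j\to-\infty$. Hence $J(R)<0$.

*Let $N=1$,* and write $p=w_r$. The Wronskian of $p$ and $z$ is constant:
$$pz_r-hz=-h(a)<0. \tag{3.7}$$
Define $r_0$ by $w(r_0)=w_0$. On $[0,r_0]$ we have $z\ge1$, $z_r\ge0$ and $h''<0$. Integrate the identities
$$(hz_r-h'pz)_r=-h''p^2z,\qquad (h^2-h'p^2)_r=-h''p^3 .$$
With $h$ and $z_r$ evaluated at $r_0$, this gives
$$\int_0^{r_0}|h''|p^2z\,dr=hz_r,\qquad \int_0^{r_0}|h''|p^3dr\le h^2 .$$
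By Hölder's inequality, $-J(r_0)\ge z_r^3/h$. So the function $K=h'z^3/p-(z_r)_+^3/h-J$ is non-negative at $r_0$, as a limit if $r_0=0$.

On $(r_0,R)$ we have $h'<0$, and $\tau=pz_r/(hz)<1$ by (3.7). Consequently
$$K_r=-\frac{hh'z^3}{p^2}\,\big(1-3\tau+3\tau_+^2-\tau_+^3\big)>0 .$$
Thus $-J(R)=K(R)>0$.

b) While $z>0$, the function $r^nz_r$ is negative and decreasing. Since $n\le1$, $z$ must vanish. If $a\ge w_1$, the integrand of $J$ is positive.

c) Put $b=w(R)$. By a) and b), $w_0<a<w_1<b$, and $J<0$ on $(0,R)$. We take $w\in[a,b]$ as the independent variable, with primes denoting $d/dw$. Put
$$Q=w_r^2,\qquad m=\frac{r^n}{w_r},\qquad g=-h'>0,\qquad s=-\frac{wz'}{z}>0 .$$
The functions $z$ and $Q$ are smooth in $r^2$, and hence smooth in $w$ up to $a$. We have $r^ndr=m\,dw$, $(mQ)'=mh$ and $Qz''+hz'=h'z$. The last equation gives
$$wQs'=Q(s+s^2)+w^2g-whs. \tag{3.8}$$

*Step 1: $zm$ is non-increasing.* For $N=1$ both factors decrease. For $N=2$ we have $r\partial_r\ln(zm)=j$. Since now $\sigma<0$, (3.6) gives $\dot j<0$ wherever $j\ge0$. As $j(0)=0$, it follows that $j\le0$. In both cases we deduce
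$$Q'=h-Qm'/m\ge h-Qs/w. \tag{3.9}$$

*Step 2: if $s(w)\ge\frac12$, then $s\ge s(w)$ on $[w,b)$.* Differentiating (3.8) gives
$$wQs''+\big((wQ)'-Q(1+2s)+wh\big)s'=Q'(s+s^2)+(w^2g)'-hs+wgs .$$
At a point where $Qs'=0$, (3.8) and (3.9) give $Q'(s+s^2)\ge hs+wgs$. There the right-hand side is at least
$$w\,[\,2(1+s)g-wh''\,].$$
At $w=a$ we have $Q=0$, $Q'>0$ and $h''<0$, so $s'(a)>0$. Also $wh''<3g$ everywhere, so $s''>0$ at each interior critical point with $s\ge\frac12$. Thus $s$ has no local maximum of height at least $\frac12$, which proves the claim.

*Step 3: a bound for $H=-J/(z^3m)$.* Fix $w\in(a,b)$. Put $\nu=2s(w)$ if $s(w)\ge\frac12$, and $\nu=0$ otherwise. By Steps 1 and 2, $\psi(x)=(x/w)^\nu z^3(x)m(x)$ is non-increasing on $[w,b]$. Extend it by zero beyond $b$. Since $h''$ changes sign once,
$$0<-J(w)=\int_w^\infty h''(x)\Big(\frac wx\Big)^{\nu}\psi(x)\,dx\le\psi\big(\max(w,w_1)\big)\,I,$$
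where
$$I=\int_w^\infty h''(x)\Big(\frac wx\Big)^{\nu}dx=\frac{6\lambda w^{-3}}{3+\nu}-\frac{q(q+1)\mu w^{-q-1}}{q+1+\nu}\le\frac{3g}{3+\nu}.$$
In particular $I>0$, so $-J(w)\le\psi(w)I$. Therefore
$$0<H\le g,\qquad\text{and}\qquad H\le\frac{3g}{3+2s}\ \text{ where } s\ge\tfrac12. \tag{3.10}$$

*Step 4: reduction to a pointwise inequality.* Put
$$h_0=h-P,\qquad k=\frac{wg}{h_0}\in(0,2),\qquad \Gamma=\frac{q+2}3,\qquad \varphi=\frac{2(q-k)}k+\Gamma .$$
Direct calculation gives
$$w^2h''=h_0\big((q+3)k-2q\big),\qquad wk'=(2-k)(q-k),$$
$$A:=h'''+\frac{3\Gamma}{w}h''=6(q-2)\lambda w^{-5}=\frac{3g(\varphi-\Gamma)}{w^2}.$$
Let $X=H/Q$ and $\Phi=(\varphi+\Gamma s)/w^2$. In (3.5) substitute $h'''=A-3\Gamma h''/w$, and integrate the resulting term $(z/w)J'$ by parts. Using $H\le g$, we find
$$C=\int_a^b z^4m\Big[A+\frac{3\Gamma(1+s)}{w^2}H-3HX\Big]dw\ \ge\ 3\int_a^bz^4mH\,(\Phi-X)\,dw .$$
It remains to prove that $X<\Phi$ on $[a,b)$.

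*Step 5: the barrier.* Define $B$ by $kB=(q+3)k-2q+\varphi+\Gamma k$. Since $h\ge h_0$,
$$w^2h''+h\varphi+\Gamma wg\ge wgB. \tag{3.11}$$
We have the identities
$$6k^2\big(B-\tfrac92\big)=(8q-5)k^2-2(5q+4)k+12q,$$
$$6k\big[k\big(B-\tfrac72\big)-q(2-k)\big]=(14q+1)k^2-2(11q+4)k+12q .$$
The discriminants of these quadratics are $-4(71q^2-100q-16)$ and $-4(47q^2-76q-16)$. Both are negative for $q\ge2$. Hence
$$B>\tfrac92,\qquad \varphi\big(B-\tfrac72\big)>\frac{2q(2-k)(q-k)}{k^2}=-w\varphi'. \tag{3.12}$$

The function $X=-J/(z^3mQ)$ satisfies
$$X'=-\frac{h''+hX}{Q}+\frac{3sX}{w},\qquad X(a)=-\frac{h''(a)}{h(a)} .$$
At $w=a$ we have $hs=wg$, so $w^2h(\Phi-X)$ equals the left-hand side of (3.11). Thus $X(a)<\Phi(a)$.

Suppose that $X=\Phi$ at a first point of $(a,b)$. There, by (3.8),
$$w^3(\Phi-X)'=w\varphi'-2\varphi-\Gamma s+\Gamma s^2-3s(\varphi+\Gamma s)+\frac wQ\big(w^2h''+h\varphi+\Gamma wg\big).$$
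At this point $1/Q=\Phi/H$, so the last term is at least $(\varphi+\Gamma s)Bg/H$. By (3.10) and $B>\frac92$, we have $Bg/H-3s\ge B-\frac32$, both for $s<\frac12$ and for $s\ge\frac12$. Therefore, by (3.12),
$$w^3(\Phi-X)'\ge w\varphi'+\varphi\big(B-\tfrac72\big)+\Gamma s\big(B-\tfrac52+s\big)>0 .$$
This is impossible at a first zero of $\Phi-X$. Hence $C>0$.

d) By a) and b), $R'<0$ for $a\le w_0$ where $R$ is finite, and $R'>0$ for $a\ge w_1$. By c), every critical point is a non-degenerate minimum. So there is exactly one. ∎

We return to the boundary value problem. Put $G(a,\lambda,\mu,P)=w(1;a)-1$. For $w_*<1$, the solutions of (3.1) correspond to the zeros of $G$ in $(w_*,1)$. The function $G$ is negative near $a=w_*$ and positive at $a=1$. A solution is stable exactly when $R(a)\ge1$.

**Definition.** A point $(a,\lambda,\mu,P)$ is a *fold* if $G=0$ and $R(a)=1$. It is a *cusp* if also $J(1)=0$.

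At a fold, (3.4) gives
$$G_a=0,\qquad G_\lambda>0,\qquad G_\mu<0,\qquad G_{aa}=J(1)/Z .$$
At a cusp, $G_{aaa}=C/Z>0$.

**Lemma 2.**

a) At every fold $w_r(1)<2(1-w_0)$ and $\lambda\le\Lambda_q$, where $\Lambda_q\ge1$ depends only on $q$.

b) At every fold $P<2N$.

c) For each $\delta>0$, the folds with $\mu\ge\delta$ form a compact set.

d) At every cusp the determinants $D_\mu=G_\lambda G_{a\mu}-G_\mu G_{a\lambda}$ and $D_P=G_\lambda G_{aP}-G_PG_{a\lambda}$ are positive.

**Proof.** a) By (3.3),
$$L\big(rw_r-2(w-w_0)\big)=2(w-w_0)h'\le0 .$$
So (3.4) gives the first inequality. In particular $w_0<1$, that is, $\mu<2\lambda/q$. Hence $h\ge c\lambda$ on $[1-4d,1]$ for some $c,d\in(0,\frac14)$ depending only on $q$.

Since $r^nw_r$ increases, $w_r<4$ on $[\frac12,1]$. Therefore
$$2>w_r(1)=\int_0^1h\,r^ndr\ge c\lambda d/2 .$$

b) Suppose $P\ge2N$. Then $h>2N$ for $w>\varepsilon$. If $a\ge\varepsilon$, we get $w_r(1)>2$, contrary to a).

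Otherwise define $r_1\in(0,1)$ by $w(r_1)=\varepsilon$. The function $w-\varepsilon-r^2$ is subharmonic for $r_1<r<1$ and negative at both ends, hence negative throughout.

The inequality $Q=w_r^2>4(w-\varepsilon)$ holds at $r_1$. At a first point of equality we would have $w_r<2r$, and so
$$\frac{dQ}{dw}=2h-\frac{2nw_r}{r}>4,$$
which is impossible. Thus $w_r(1)>2\sqrt{1-\varepsilon}>2(1-w_0)$, again contrary to a).

c) By a) and b), the parameters stay in a compact subset of $\{\lambda,\mu>0,\ P\ge0\}$, and $w_*<a<1$. A limit point with $a=w_*$ would give $w\equiv w_*<1$, which contradicts $w(1)=1$. Every other limit point is a fold.

d) Subtract a multiple of $z$ from $y$ to obtain $\hat y$ with $\hat y(1)=\hat y_r(1)=0$. The quotient $\hat y/z$ vanishes at $r=1$ and has derivative $J/(r^nz^2)<0$. So $\hat y>0$ on $[0,1)$.

For a function $\phi(w)$ put
$$\ell_1(\phi)=\int_0^1\phi z\,r^ndr,\qquad \ell_2(\phi)=\int_0^1(\phi'z^2+\phi\hat y)\,r^ndr .$$
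For smooth radial $f$ we have
$$\int_0^1\hat y\,Lf\,r^ndr=\int_0^1fh''z^2r^ndr. \tag{3.13}$$
Let $\varkappa$ be one of $\lambda,\mu,P$, and let $\phi=\partial h/\partial\varkappa$. Then $Lw_\varkappa=\phi$ and $Lz_\varkappa=h''zw_\varkappa+\phi'z$. By (3.4) and (3.13),
$$ZG_\varkappa=\ell_1(\phi),\qquad ZG_{a\varkappa}=\ell_2(\phi).$$

Write $\alpha_i=\ell_i(\lambda w^{-2})$, $\beta_i=\ell_i(\mu w^{-q})$ and $\gamma_i=\ell_i(1)$. The numbers $\alpha_1,\beta_1,\gamma_1,\gamma_2$ are positive. By (3.3), (3.4) and a),
$$2\alpha_1-q\beta_1=\ell_1(-wh')=\tfrac12Z\big(2-w_r(1)\big)>0 .$$
Taking $f=w$ in (3.13) gives $\ell_2(h-wh')=0$. Taking $f=rw_r$ gives
$$2\ell_2(h)=\int_0^1zL(rz_r)\,r^ndr=-Z^2 .$$
These two relations read
$$\alpha_2-\beta_2+P\gamma_2=-\tfrac12Z^2,\qquad 2\alpha_2-q\beta_2=\tfrac12Z^2 .$$
Hence $(q-2)\beta_2=-\frac32Z^2-2P\gamma_2<0$ and $\alpha_2<\beta_2<0$. Finally,
$$2\lambda\mu Z^2D_\mu=(2\alpha_2-q\beta_2)\beta_1-(2\alpha_1-q\beta_1)\beta_2>0,$$
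$$\lambda Z^2D_P=\alpha_1\gamma_2-\alpha_2\gamma_1>0 .\qquad∎$$

We now deduce the global structure of the solution set.

*1) There are at most two stable solutions.* By Lemma 1, the set $\{a:R(a)\ge1\}$ consists of at most two intervals. On each of them $G_a=z(1)$ is positive except at isolated points. So each contains at most one zero of $G$. At a cusp $R\ge1$ everywhere, and the solution is unique.

*2) For each $P$ there is at most one cusp.* The substitution $w(r)\mapsto w(\rho r)/b$ maps solutions of (3.2) to solutions with parameters
$$\big(\lambda\rho^2b^{-3},\ \ \mu\rho^2b^{-q-1},\ \ P\rho^2b^{-1}\big). \tag{3.14}$$
It preserves $\varpi=P\varepsilon^2/\lambda$, and every triple of parameters is equivalent to $(1,1,\varpi)$.

For this normalized triple, Lemma 1 gives one critical point $a_c$, which depends smoothly on $\varpi$. Taking $\rho=R(a_c)$ and $b=w(\rho;a_c)$, we see that all cusps form one smooth curve parametrized by $\varpi\ge0$.

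Differentiating $G=G_a=0$ along this curve gives
$$D_\mu\,d\mu+D_P\,dP=0 .$$
If $dP=0$, then $d\mu=0$, and so $d\lambda=0$. This contradicts $d\varpi\ne0$. Hence $P$ increases strictly from $0$ along the curve, and $\mu$ decreases strictly. We denote the value of $\mu$ at the cusp by $\mu_c(P)$.

*3) The folds with a given $P$.* Suppose that their set $\mathcal F$ is not empty. Away from a cusp, the equations $G=G_a=0$ determine $a$ and $\lambda$ as smooth functions of $\mu$, with $d\lambda/d\mu=-G_\mu/G_\lambda>0$.

Near a cusp they determine $\lambda$ and $\mu$ as functions of $a$, because $D_\mu\ne0$. At the cusp itself
$$\lambda_a=\mu_a=0,\qquad \mu_{aa}=-G_\lambda G_{aaa}/D_\mu<0,$$
and $G_{aa}$ changes sign along $\mathcal F$.

Thus $\mathcal F$ is a smooth curve on which $\mu$ is critical only at a cusp. By Lemma 2c), $\mu$ attains a maximum on every component. So $\mathcal F$ is connected and contains the cusp. It is not a closed loop, since $\mu$ has no local minimum.

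The cusp therefore divides $\mathcal F$ into two arcs. On each arc $\mu$ decreases strictly from $\mu_c$, and it tends to $0$ by Lemma 2c). We write $\lambda=\lambda_+(\mu)$ on the arc where $G_{aa}>0$, and $\lambda=\lambda_-(\mu)$ on the other.

*4) The set of non-uniqueness.* Fix $\mu$ and $P$. Let $S$ be the set of $\lambda$ for which (3.1) has several solutions. Small $\lambda$ do not belong to $S$, because then $w_0\ge1$.

Limits of stable zeros of $G$ are stable, and simple stable zeros persist. So the number of stable solutions is locally constant in $(\lambda,\mu)$ wherever there is no fold. Consequently $S$ is empty if $\mathcal F$ is empty or if $\mu>\mu_c$. Local constancy and 1) show that $S$ is also empty for $\mu=\mu_c$.

Let $\mu<\mu_c$. Only $\lambda_\pm$ can be boundary points of $S$. At $\lambda=\lambda_+$ the function $G$ is positive on both sides of its double zero, so it has a smaller zero. Thus $\lambda_+\in S$, and by 1) the fold is $u_{\min}$.

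Since $G_\lambda>0$, the double zero splits in two when $\lambda$ decreases and disappears when $\lambda$ increases. The other stable zero is at most double, so it produces at most one stable zero nearby. Hence, near $\lambda_+$, the set $S$ coincides with $\{\lambda\le\lambda_+\}$.

In the same way the fold at $\lambda_-$ is $u_{\max}$, and near $\lambda_-$ the set $S$ coincides with $\{\lambda\ge\lambda_-\}$. It follows that $\lambda_-<\lambda_+$ and $S=[\lambda_-,\lambda_+]$.

An extremal solution is continuous in $\lambda$ wherever it is the only solution or corresponds to a simple zero. So $u_{\min}$ jumps exactly at $\lambda_+$, and $u_{\max}$ jumps exactly at $\lambda_-$.

For $N=1$, (3.7) shows that $z/w_r$ decreases, so $z$ has at most one zero. Thus $G$ decreases strictly between the two intervals of 1). It has three zeros for $\lambda_-<\lambda<\lambda_+$ and two for $\lambda=\lambda_\pm$.

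*5) Folds exist for every $P<2N$.* Fix $c\in(P/(2N),1)$ and $\lambda>0$ such that $2Nc\ge\lambda(1-c)^{-2}+P$. For $\mu<\lambda$, the functions $0$ and $c(1-r^2)$ are lower and upper solutions. So there is a solution with $0\le u\le c$.

Now minimize
$$E(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+V(u)\Big)d\mathbf x,\qquad V(u)=-\frac\lambda{1-u}+\frac{\mu}{(q-1)(1-u)^{q-1}}-Pu,$$
over $u\in H_0^1(\Omega)$ with $0\le u\le1-w_*$. A minimizer between a lower and an upper solution exists and solves (3.1), see [11, Chapter I, §2].

On this range $V<0$, and $V(1-\varepsilon)\le-\frac{q-2}{q-1}\frac\lambda\varepsilon$. The test function $(1-\varepsilon)\min(1,2-2r)$ shows that $\min E\to-\infty$ as $\mu\to0$. On the other hand, $E$ is bounded below on $\{0\le u\le c\}$, uniformly in $\mu$.

So there are two solutions for small $\mu$, and $\mathcal F$ is not empty by 4). Finally, $\mu_c(P)\to0$ as $P\to2N$, by Lemma 2b) and c).

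These five statements and Lemma 2b) prove the main result.

**Theorem 3.1.** *Let $\Omega$ be the unit ball of dimension $N\in\{1,2\}$, and let $\lambda,\mu>0$, $P\ge0$, $q>2$ be constants.*

*a) If $P\ge2N$, problem (3.1) has exactly one solution, and pull-in does not occur.*

*b) If $P<2N$, there are a number $\mu_c(P)>0$ and smooth increasing functions $\lambda_-<\lambda_+$ on $(0,\mu_c(P))$, with a common limit at $\mu_c(P)$, such that (3.1) has more than one solution if and only if*
$$\mu<\mu_c(P),\qquad \lambda_-(\mu)\le\lambda\le\lambda_+(\mu). \tag{3.15}$$

*c) Under condition (3.15) exactly two solutions are stable, namely $u_{\min}$ and $u_{\max}$. For $N=1$ there are exactly three solutions if $\lambda_-<\lambda<\lambda_+$, and exactly two if $\lambda=\lambda_\pm$.*

*d) For $P<2N$, pull-in occurs if and only if $\mu<\mu_c(P)$. In that case $u_{\min}$ has a single jump, at $\lambda_+$, and $u_{\max}$ has a single jump, at $\lambda_-$. The function $\mu_c(P)$ is smooth, strictly decreasing, and tends to zero as $P\to2N$.*

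The theorem also gives the exact range of the two-sided method. Choose $\kappa\ge0$ with $\kappa\ge h'$ between $w_*$ and $1$, and consider the iteration
$$(-\Delta+\kappa)u^{(l+1)}=h(1-u^{(l)})+\kappa u^{(l)},\qquad u^{(l+1)}\big|_{\partial\Omega}=0 .$$
Started from $\min(0,1-w_*)$ and from $\max(0,1-w_*)$, it converges monotonically and uniformly to $u_{\min}$ and to $u_{\max}$, respectively [9].

**Corollary.** *The two sequences have different limits if and only if $P<2N$ and (3.15) holds.*

## 4. Bifurcation curves and known numerical experiments

Let $P=0$ and $\mu=\lambda\varepsilon^{q-2}$, with $\varepsilon\in(0,1)$ fixed, as in [3]. In this section $w(r;a)$, $a>1$, solves (3.2) with $h=w^{-2}-w^{-q}$. For $a<1/\varepsilon$ define $T(a)$ by $w(T;a)=1/\varepsilon$. By (3.14), all solutions lie on the curve
$$\lambda=\varepsilon^3T(a)^2,\qquad \|u\|_\infty=1-\varepsilon a .$$
Here $T\to0$ as $a\to1/\varepsilon$, and $T\to\infty$ as $a\to1$. Since $T_a=-z/w_r$, the derivative $d\lambda/d\|u\|_\infty$ has the sign of $z(T)$.

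Let $b_i(a)$ be the value of $w$ at the $i$-th zero of $z$, or $\infty$ if there is no such zero. Put
$$\varepsilon_i=\sup_{a>1}\frac1{b_i(a)} .$$
The Morse index of a solution equals the number of zeros of $z$ in $(0,T)$. Non-radial modes do not contribute, because $w_r>0$ and $Lw_r=nw_r/r^2$. So a solution of index at least $i$ exists for some $\lambda$ exactly when $\varepsilon<\varepsilon_i$.

Since $b_1'=w_rR'$, the function $b_1$ has the monotonicity described in Lemma 1d). Clearly $b_1\to\infty$ as $a\to\infty$. The same holds as $a\to1$. Indeed, for each $\varepsilon$ a stable solution satisfies $b_1(a)\ge1/\varepsilon$, and its value $a$ tends to $1$ as $\lambda\to\infty$.

If $\varepsilon\ge\varepsilon_1$, then $z(T)>0$ except at one point at most. If $\varepsilon_2<\varepsilon<\varepsilon_1$, then $z(T)$ vanishes exactly at the two roots of $b_1=1/\varepsilon$. It is negative between them and positive outside. For $N=1$ we have $\varepsilon_2=0$, because $z$ has at most one zero.

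Now let $N=2$. We use Emden–Fowler variables, as Joseph and Lundgren [12] did for a single power:
$$t=\ln r,\qquad \xi=\frac{rw_r}{w},\qquad \zeta=\frac{r^2}{w^3},\qquad \eta=w^{2-q}.$$
They satisfy
$$\dot\xi=\zeta(1-\eta)-\xi^2,\qquad \dot\zeta=\zeta(2-3\xi),\qquad \dot\eta=-(q-2)\xi\eta,$$
and $\ddot z+\zeta(2-q\eta)z=0$. The point $O=(\frac23,\frac49,0)$ is a hyperbolic sink. Each of our orbits enters the positively invariant set
$$\mathcal D=\{\xi\ge0,\ \zeta>0,\ 0\le\eta\le2/q\}.$$

Put $c_1=(q-2)/(2q)$, and choose $c_2$ so large that on $\mathcal D$
$$\mathcal L=\tfrac32\big(\xi-\tfrac23\big)^2+\zeta(1-\eta)-\tfrac49\ln\zeta+c_2\ \ge\ c_1\zeta .$$
Then
$$\dot{\mathcal L}=-3\big(\xi-\tfrac23\big)^2\big(\xi+\tfrac23\big)-\zeta\dot\eta .$$
So $\mathcal Le^{\eta/c_1}$ is non-increasing, and strictly decreasing where $\xi\ne\frac23$. Its sublevel sets in $\mathcal D$ are compact. By LaSalle's principle every orbit in $\mathcal D$ tends to $O$. Since $O$ is a sink, the convergence is exponential, uniformly on compact subsets of $\mathcal D$.

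In particular $z$ has infinitely many zeros, so each $b_i$ is finite and continuous. Since $b_i\ge b_1$, it attains its minimum. Hence $\varepsilon_i>\varepsilon_{i+1}>0$.

We next show that, between the first and third zeros of $z$, every orbit meets the fixed compact set
$$\mathcal K=[0,2]\times\big[\tfrac29,\Lambda_q\big]\times[0,2/q].$$
At the first zero, (3.14) and Lemma 2a) give $\xi<2$, $\zeta\le\Lambda_q$ and $\eta<2/q$. If $\zeta\ge\frac29$ there, the claim holds.

Otherwise consider the following time interval on which $\zeta<\frac29$. On it $\dot\xi\le-\xi^2/2$ wherever $\xi\ge\frac23$. So $\xi$ stays below $2$, and $\xi\ge\frac23$ holds only on an initial piece of length at most $2$. By Sturm's theorem, zeros of $z$ in this interval are at least $3\pi/2$ apart, so that piece contains no further zero.

On the rest of the interval $Y=w-\frac32rw_r$ is positive and $LY=-(q-2)w^{-q}<0$. Hence $z$ has at most one zero there. Thus $\zeta$ reaches $\frac29$ before the third zero, which proves the claim.

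Let $t_0$ be such a time in $\mathcal K$, and put $\omega_0=2\sqrt2/3$. Define the Prüfer angle by $\cot\vartheta=\dot z/(\omega_0z)$, with $\vartheta=\pi/2$ at $r=0$. Then
$$\dot\vartheta=\omega_0+\frac{\zeta(2-q\eta)-\omega_0^2}{\omega_0}\sin^2\vartheta,\qquad \pi\le\vartheta(t_0)\le3\pi .$$
Both $\dot\vartheta-\omega_0$ and $\sqrt2\,\xi-\omega_0$ decay exponentially in $t-t_0$, uniformly in $a$. Therefore the limit
$$\Theta(a)=\lim_{t\to\infty}\big(\vartheta-\sqrt2\ln w\big)$$
exists. It is bounded above uniformly in $a$, because $w>1$.

At the $i$-th zero, $\vartheta=i\pi$ and $t-t_0=i\pi/\omega_0+O(1)$. Hence, uniformly in $a$,
$$\sqrt2\,\ln b_i(a)=i\pi-\Theta(a)+o(1)\qquad(i\to\infty).$$
Taking the infimum over $a$ gives $\varepsilon_i\sim c_qe^{-i\pi/\sqrt2}$, where $c_q=\exp(\sup\Theta/\sqrt2)$.

Finally, let $\varepsilon<\varepsilon_i$. The value of $\vartheta$ at $r=T(a)$ is continuous in $a$. It is less than $\pi$ near both ends of $(1,1/\varepsilon)$, and it exceeds $i\pi$ somewhere. So $z(T)$ changes sign at least $2i$ times. We have proved the following.

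**Theorem 4.1.** *Let $q>2$, $P=0$, $\mu=\lambda\varepsilon^{q-2}$ and $0<\varepsilon<1$. Consider the solution curve of (3.1) in the $(\lambda,\|u\|_\infty)$-plane.*

*a) On the interval there is $\varepsilon_1\in(0,1)$ such that the curve is strictly increasing for $\varepsilon\ge\varepsilon_1$. For every $\varepsilon<\varepsilon_1$ it is S-shaped, with exactly two turning points.*

*b) In the disc there are numbers $1>\varepsilon_1>\varepsilon_2>\dots>0$ such that the curve is strictly increasing for $\varepsilon\ge\varepsilon_1$. For $\varepsilon_2<\varepsilon<\varepsilon_1$ it is S-shaped, with exactly two turning points.*

*c) In the disc, for each $i=1,2,\dots$, the curve contains a solution of Morse index at least $i$ if and only if $\varepsilon<\varepsilon_i$. It then has at least $2i$ turning points. Moreover, $\varepsilon_i\sim c_qe^{-i\pi/\sqrt2}$ as $i\to\infty$, with $c_q>0$.*

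For $q=4$ these statements agree with the computations in [6], summarized in Table 1. The entries are numerical approximations and are not certified here.

*Table 1. Computed critical values for $q=4$, $P=0$*

| Domain | $\varepsilon_1$ | $\varepsilon_2$ |
|---|---|---|
| Interval | 0.2758 | none |
| Disc | 0.25966 | 0.0225 |

In the disc the cusp was found at $\lambda\approx0.9583$, which corresponds to $\mu_c(0)\approx0.0646$. The computed ratio $\varepsilon_2/\varepsilon_1\approx0.087$ may be compared with the limit $e^{-\pi/\sqrt2}\approx0.108$.

## 5. Conclusions

For a strip or a disc with constant coefficients and pressure $P<2N$, a repulsive force with any exponent $q>2$ eliminates pull-in exactly when $\mu\ge\mu_c(P)$. Below this threshold there is one hysteresis loop. For $P\ge2N$ any positive repulsion suffices. There are never more than two stable states, although in the disc without pressure the number of turning points grows without bound as $\varepsilon\to0$. On the interval, the bifurcation diagram predicted in [3] is proved for every $q>2$.

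Two questions remain open. The first is whether the curve in the disc has exactly $2i$ turning points for $\varepsilon_{i+1}<\varepsilon<\varepsilon_i$ when $i\ge2$. The second is whether a single threshold persists for other domains and for the non-uniform coefficients considered in [2].

## REFERENCES

1. P. Esposito, N. Ghoussoub, Y. Guo, *Mathematical analysis of partial differential equations modeling electrostatic MEMS*, Providence: American Mathematical Society, 2010.
2. O. Konchakovska, M. Sidorov, "Using the two-sided approximations method for the numerical research of nanoelectromechanical systems under the action of the Casimir force", *Bulletin of V. N. Karazin Kharkiv National University, series Mathematical modelling. Information technology. Automated control systems*, vol. 56, pp. 21–34, 2022.
3. A. E. Lindsay, J. Lega, K. B. Glasner, "Regularized model of post-touchdown configurations in electrostatic MEMS: Equilibrium analysis", *Physica D*, vol. 280–281, pp. 95–108, 2014.
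4. A. Iuorio, N. Popović, P. Szmolyan, "Singular perturbation analysis of a regularized MEMS model", *SIAM Journal on Applied Dynamical Systems*, vol. 18, 2019. arXiv:1807.02069.
5. X. Lao, H. Pan, R. Xing, "Global bifurcation curves of a regularized MEMS model", *Applied Mathematics Letters*, 2023.
6. C. J. Naudet, A. E. Lindsay, "Numerical bifurcation analysis of post-contact states in mathematical models of Micro-Electromechanical Systems", arXiv:2307.08818, 2023.
7. P. Korman, Y. Li, T. Ouyang, "An exact multiplicity result for a class of semilinear equations", *Communications in Partial Differential Equations*, vol. 22, pp. 661–684, 1997.
8. Y. Du, Y. Lou, "Proof of a conjecture for the perturbed Gelfand equation from combustion theory", *Journal of Differential Equations*, vol. 173, pp. 213–230, 2001.
9. H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces", *SIAM Review*, vol. 18, pp. 620–709, 1976.
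10. B. Gidas, W.-M. Ni, L. Nirenberg, "Symmetry and related properties via the maximum principle", *Communications in Mathematical Physics*, vol. 68, pp. 209–243, 1979.
11. M. Struwe, *Variational Methods*, 4th ed., Berlin: Springer, 2008.
12. D. D. Joseph, T. S. Lundgren, "Quasilinear Dirichlet problems driven by positive sources", *Archive for Rational Mechanics and Analysis*, vol. 49, pp. 241–269, 1973.
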